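# ON THE ACCELERATION OF A GREEDY ITERATIVE METHOD BY NONSTATIONARY RELAXATION ON GRAPHS WITH VOLUME DOUBLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min_x\|Ax-b\|$ is studied, where $A$ is the incidence matrix of a connected graph with $n$ vertices, diameter $D$ and bounded volume doubling constant, for example a grid of any fixed dimension. In the worst case the Method of Optimal Basic Descent (greedy coordinate descent) needs order $nD^2$ iterations to halve the error. We construct, for every $b$, relaxation parameters in $(0,2)$ with which the same method, with ties resolved by the smallest index, reaches relative accuracy $\varepsilon$ in $O(nD\ln^9(2D)\ln(n/\varepsilon))$ iterations. No parameters in $(0,2)$ give a worst case of order below $nD$. The estimates count iterations, not the work of computing the parameters.

*AMS Mathematics Subject Classification (2020):* 65F10, 65F20

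*Key words and phrases:* iterative method, greedy relaxation, over-relaxation, incidence matrix.

## 1. Introduction

Our subject is the system

$$Ax=b, \tag{1}$$

where $b\in R^n$ and $A$ is the incidence matrix of a connected simple graph with $n\ge2$ vertices and diameter $D$. Thus $A$ has one column $e_u-e_v$ for each edge $\{u,v\}$. Such a system asks for a flow which balances given supplies and demands. It is rank deficient, usually rectangular, and it may be inconsistent. It is therefore understood as the problem $\min_x\|Ax-b\|$ in the Euclidean norm, that is, as

$$A^tAx=A^tb. \tag{2}$$

The Method of Optimal Basic Descent of Pospelov [10] always corrects the unknown which reduces the residual most. Herceg and Krejić [5] multiplied its steps by parameters from $(0,2)$, constant or depending on the iterate. They proved convergence and observed a large acceleration in experiments. This raises the question of whether relaxation can change the order of the number of iterations.

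For a cyclic order of the unknowns, the theory of Young [11] shows that it can: for consistently ordered positive definite matrices, optimal over-relaxation replaces the condition number by its square root. For the greedy order, the estimates of Griebel and Oswald [4] and of Frommer and Szyld [2] rest on the gain in a single step, and they give no such improvement. The accelerated method analysed in [8] uses momentum and an additional random coordinate. For incidence matrices the iteration is pairwise averaging on a network [1], where square root acceleration is classically obtained from a two-step recurrence [9]. The difficulty with relaxation alone is that every parameter changes the order of all later steps.

We prove that relaxation alone gives square root acceleration, up to logarithmic factors, on all graphs with bounded volume doubling constant. The number of iterations falls from $nD^2$ to $nD$, which is optimal. The upper bound holds for every right-hand side and every accuracy. We know of no published estimate of this kind for the greedy order.

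The construction borrows three tools. These are the auxiliary levels of the push-relabel method [3], the thresholds depending on scale which are used in sparse tables [6], and the truncated variation of a function [7].

## 2. The Method of Optimal Basic Descent on a Graph

With the usual base $\{e_j\}$, the relaxed method of [5] reads

$$x^0=0,\qquad r^k=b-Ax^k, \tag{3}$$

$$j_k=\arg\max_j|(r^k,Ae_j)|, \tag{4}$$

$$x^{k+1}=x^k+\beta_k\frac{(r^k,Ae_{j_k})}{2}e_{j_k},\qquad \beta_k\in(0,2). \tag{5}$$

In (4) we always take the smallest maximizing index. The method stops if the maximum is zero. The residual $r^*$ of a solution of (2) is the constant vector with the same mean as $b$.

We call $|r_u-r_v|$ the *gap* of the edge $\{u,v\}$ and denote the largest gap by $M$. One step selects an edge $(u,v)$ with $r_u-r_v=M$ and transfers the amount

$$t=\beta M/2,\qquad 0<t<M, \tag{6}$$

from $r_u$ to $r_v$. Choosing $\beta$ is the same as choosing $t$. A step does not enlarge the interval $[\min r,\max r]$, and it decreases $\|r-r^*\|^2$ by $2t(M-t)$. Also,

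$$\|r-r^*\|\le\sqrt n\,DM. \tag{7}$$

Hence for $\beta_k=1$ the error $\|r-r^*\|$ is halved in $O(nD^2)$ steps.

Let $d(u,v)$ be the graph distance and $B(v,s)=\{u:d(u,v)\le s\}$. The *doubling constant* is the least $\gamma$ such that

$$|B(v,2s)|\le\gamma|B(v,s)|\quad\text{for all } v \text{ and all real } s>0.$$

Taking $s=1/2$ shows that $\gamma\ge2$. The next theorem shows what can be hoped for.

**Theorem 1.** *For every connected graph there is a vector $b\ne r^*$ with the following property. If $\|r^k-r^*\|\le\frac12\|b-r^*\|$ in (3) - (5), then*

$$k\ge\frac{nD}{8\gamma^4}.$$

*If in addition all the parameters are at most $\beta<2$, then*

$$k\ge\frac{2-\beta}{\beta}\cdot\frac{nD^2}{8\gamma^4}.$$

*Proof.* Choose vertices $o_1,o_2$ at distance $D$, and let $b$ be $d(\cdot,o_1)$ minus its mean, so that $r^*=0$. Each of the balls $B(o_i,D/4)$ has at least $n/\gamma^2$ vertices. Therefore

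$$S:=\|b\|^2=\frac1{2n}\sum_{u,v}(b_u-b_v)^2\ge\frac{nD^2}{4\gamma^4}.$$

A transfer of size $t_i$ changes $(r,b)$ by at most $t_i$, while $(b-r^k,b)\ge S/2$. So $\sum_{i<k}t_i\ge S/2$. Since $t_i\le D$, the first estimate follows.

If $\beta_i\le\beta$, step $i$ decreases $\|r\|^2$ by at least $2t_i^2(2-\beta)/\beta$. Thus $\sum t_i^2\le S\beta/(4-2\beta)$, and the Cauchy–Schwarz inequality gives $k\ge S(2-\beta)/(2\beta)$. $\square$

## 3. Auxiliary Levels

The residual will be compared with a vector $H$ of *levels*. We fix

$$\sigma=3+2\ln(D+1),\qquad h=8\gamma^9\sigma^2,\qquad R=13hD.$$

Note that $\sigma\ge3+\log_2D$ and $h\ge18\sigma$.

A level will be lowered only on a steep slope and raised only on a gentle one. The first lemma shows that levels of this kind cannot oscillate much, whatever the order of the changes. It is the only part of the upper bound which uses doubling.

**Lemma 1.** *Let all components of $H^0,\dots,H^T\in R^n$ lie in an interval of length $R$. Suppose that for all $\tau$ and $v$:*

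(a) *$|H^\tau_v-H^\tau_w|\le12h+\sigma$ for every neighbour $w$ of $v$;*

(b) *if $H^\tau_v<H^{\tau-1}_v$, then $H^\tau_w\le H^\tau_v-12h$ for some neighbour $w$;*

(c) *if $H^\tau_v>H^{\tau-1}_v$, then $H^\tau_w\ge H^\tau_v-11h$ for every neighbour $w$.*

*Let $W_v=\sum_\tau\max\{H_v^\tau-H_v^{\tau-1},0\}$. Then $W:=\sum_vW_v\le8nR$.*

*Proof.* Suppose that $H_v$ falls by at least $\alpha>0$ from time $\tau_0$ to $\tau_1$, and then rises by at least $\alpha'>0$ from $\tau_1$ to $\tau_2$. Moving $\tau_1$ and $\tau_2$ to earlier times, we may assume that $H_v$ has just decreased at $\tau_1$ and has just increased at $\tau_2$. Let $w$ be given by (b) at time $\tau_1$. By (a) at $\tau_0$ and (c) at $\tau_2$, the level $H_w$ falls by at least $\alpha-\sigma$ and then rises by at least $\alpha'+h$.

If $\alpha>(\ell-1)\sigma$ for an integer $\ell\ge1$, this argument can be applied $\ell$ times. It yields a vertex $o\in B(v,\ell)$ whose level rises by at least $\ell h$ between two times in $[\tau_0,\tau_2]$. In particular $\ell\le13D$.

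By (a), the levels in $B(o,\ell/52)$ rise by at least $\ell h/2$ between the same two times. This ball lies in $B(v,2\ell)$. It has at least $\gamma^{-9}|B(v,4\ell)|$ vertices, because $B(v,4\ell)\subset B(o,5\ell)$. So the total increase of the levels in $B(v,2\ell)$ during $[\tau_0,\tau_2]$ is at least

$$\tfrac12\gamma^{-9}\ell h\,|B(v,4\ell)|. \tag{8}$$

For $c\ge0$ define the truncated variation

$$U_v(c)=\max\sum_i\left(H_v^{\tau_i'}-H_v^{\tau_i}-c\right),$$

where the maximum is over all families $\tau_1<\tau_1'\le\tau_2<\tau_2'\le\cdots$, including the empty one. Then $U_v(0)=W_v$, and $U_v(c)=0$ for $c\ge R$.

Put $c_\ell=(\ell-1)\sigma$. Choose a maximizing family for $c_\ell$ with the least number $N_v(\ell)$ of intervals. Using the same family for $c_{2\ell}$, we get

$$U_v(c_\ell)-U_v(c_{2\ell})\le\ell\sigma N_v(\ell). \tag{9}$$

On each interval of this family $H_v$ rises. Between two consecutive intervals it falls by more than $c_\ell$, since otherwise they could be joined. Hence (8) applies to each of the non-overlapping periods $[\tau_i',\tau_{i+1}']$, and

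$$N_v(\ell)-1\le\frac{2\gamma^9}{\ell h}\cdot\frac1{|B(v,4\ell)|}\sum_{u\in B(v,2\ell)}W_u.$$

For $u\in B(v,2\ell)$ we have $B(u,2\ell)\subset B(v,4\ell)$. Summation over $v$ therefore gives

$$\sum_vN_v(\ell)\le n+\frac{2\gamma^9}{\ell h}W,$$

and the last term can be omitted when $\ell>13D$.

Now sum (9) over $v$ and over those $\ell=1,2,4,\dots$ for which $c_\ell<R$. The sum of the numbers $\ell\sigma$ is at most $2(R+\sigma)\le4R$. At most $2\sigma$ of these $\ell$ satisfy $\ell\le13D$. Consequently

$$W\le4nR+\frac{4\gamma^9\sigma^2}{h}W=4nR+\frac W2.\qquad\square$$

We next define the operations on levels. Put $\omega(0)=0$ and

$$\omega(i)=is_i,\qquad s_i=12h+3+2\sum_{l=i+1}^{D+1}\frac1l,\qquad 1\le i\le D+1.$$

Then $12h+3\le\omega(1)\le12h+\sigma$, and

$$\omega(i+1)-\omega(i)=s_i-2\ge12h,\qquad 1\le i\le D. \tag{10}$$

Since $\omega$ increases and $s_i$ decreases, $\omega(d(u,v))$ is a metric. We call $H$ *regular* if $|H_u-H_v|\le\omega(d(u,v))$ for all $u,v$. A regular vector satisfies (a).

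The number $z_v=r_v-H_v$ is the *excess* at $v$. Let

$$\rho(v)=\min_{w:\,d(v,w)=1}H_w+11h-H_v.$$

We call $v$ a *pit* if $\rho(v)\ge1$. For regular $H$ we always have $\rho(v)\le24h$.

**Lemma 2.** *Let $H$ be regular.*

(i) *Raising the level of a pit $v$ by at most $\rho(v)$ preserves regularity and satisfies* (c).

(ii) *Let all excesses lie in $[0,10h]$, and let $(u,v)$ be an edge with $r_u-r_v=M\ge12h+2$. Put $\theta=\min\{z_v+2,10h\}$ and suppose that $z_u<\theta$. Then*

$$H'_w=\min\{H_w,\ r_u-\theta+\omega(d(w,u))\} \tag{11}$$

*is regular, and the change from $H$ to $H'$ satisfies* (b). *The new excesses lie in $[0,10h]$, with $z'_u=\theta$ and $z'_v=z_v$.*

*Proof.* (i) Condition (c) follows from the definition of $\rho$. Let $d(v,o)=i\ge1$, and let $w$ be the neighbour of $v$ on a shortest path to $o$. The new level of $v$ is at most $H_w+11h\le H_o+\omega(i-1)+11h\le H_o+\omega(i)$.

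(ii) The vector $H'$ is the minimum of two regular vectors, so it is regular. We have

$$H'_u=r_u-\theta\ge H_v+M-2\ge H_v+12h.$$

Thus $H'_v=H_v$, and (b) holds at $u$.

Suppose that $w\ne u$ is lowered, and put $i=d(w,u)$. Condition (b) holds at $w$ with its neighbour on a shortest path to $u$. Moreover,

$$H_v+M-2+\omega(i)\le H'_w<H_w\le H_v+\omega(i+1).$$

By (10) this gives $M<s_i$. Hence $r_w\le r_u+iM\le r_u+\omega(i)$, which means that $z'_w\le\theta$. $\square$

## 4. A Nonstationary Modification

The iterations are grouped in *cycles*. Multiplying $r$ and $t$ by the same positive number changes neither (4) nor $\beta$. So we measure the residual in such units that $M=12h+3$ at the start of the cycle. We then put $H=r$, which is regular.

During the cycle, $H$ is changed only by the operations of Lemma 2, and the following condition is maintained.

(C) *All excesses lie in $[0,10h]$, except possibly at one vertex $p$, called the carrier. The carrier is not a pit, and its load $Y=z_p$ is at least $12h$.*

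By (b), the smallest level never decreases. Since $H\le r$, all levels and residuals stay in the initial interval $[\min r,\max r]$, whose length is at most $R$. Thus Lemma 1 applies, and $Y\le R$.

We first record some consequences of (C) when a carrier exists. The *successor* $v'$ of a vertex $v$ is its neighbour with the smallest residual, ties being resolved by the smallest index of the edge. If $v$ is not a pit, it has a neighbour with level below $H_v-11h+1$. If also $H_v\le H_p$, this neighbour is not the carrier, and therefore

$$r_{v'}\le H_v-(h-1). \tag{12}$$

In particular,

$$M\ge r_p-r_{p'}\ge Y+h-1\ge12h+\sigma+2. \tag{13}$$

An edge whose larger residual is not at $p$ has gap at most $22h+\sigma$. Hence

$$\text{if } Y\ge22h, \text{ then (4) selects the edge } (p,p'). \tag{14}$$

When $(p,p')$ is selected, we may *leave* at $p$ any excess $a\in[0,10h]$, by transferring $t=Y-a$. This satisfies (6) because of (13). We call it a *carrier step*.

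Call a vertex *receptive* if it is a pit or its excess is at most $6h$. Put $L=\lceil1000\sigma\rceil$. The algorithm is as follows, where $(u,v)$ is the edge selected by (4) and $r_u>r_v$.

*Suppose that there is no carrier.* If $M<12h+2$, the cycle ends. Otherwise apply (11) if $z_u<\theta$, so that in any case $z_u\ge\theta$. Then use one of three rules.

1. If $z_v\le10h-2$, take $t=1$.
2. If $z_v>10h-2$ and $v$ is a pit, take $t=1$ and raise $H_v$ by $1$.
3. If $z_v>10h-2$ and $v$ is not a pit, take $t=12h-z_v$. The vertex $v$ becomes the carrier.

*Suppose that there is a carrier $p$.*

4. If $u\ne p$, take $t=1$. Here (13) and (a) give $z_u\ge z_v+2$, and so $v\ne p$.

If $u=p$, follow the path $p_0=p$, $p_{i+1}=p_i'$, up to its first receptive vertex or up to $p_L$, whichever comes first. By (12) and induction,

$$H_{p_{i+1}}\le r_{p_{i+1}}<H_{p_i} \tag{15}$$

along this path. Note that $v=p_1$.

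5. If $v$ is receptive, let $\rho=\rho(v)$ for a pit and $\rho=0$ otherwise. Put $S=Y+z_v-\rho$.
   - If $S\le20h$, leave $a=10h$ and raise $H_v$ by $\min\{\rho,Y+z_v-10h\}$. The carrier disappears.
   - If $S>20h$, leave $a=\min\{10h,S-12h\}$ and raise $H_v$ by $\rho$. The vertex $v$ becomes the carrier, with load $\max\{S-10h,12h\}\le Y$.
6. If $v$ is not receptive but the path ends at a receptive vertex, leave $a=z_v$. The vertex $v$ becomes the carrier, with load $Y$.
7. If none of $p_1,\dots,p_L$ is receptive, perform the *long transfer* of Lemma 3 below.

Rules 1 - 6 satisfy (6) and preserve (C). They create only loads equal to $12h$, and they never increase a load. Together with Lemma 3, this shows that $Y<48h$ outside long transfers. Progress will be measured by

$$\Phi=\sum_vz_v^2.$$

**Lemma 3.** *In the situation of rule 7, let $Y<48h$. Then the iteration can be continued by finitely many carrier steps and steps of rule 4, with levels changed only as in Lemma 2* (i), *so that* (C) *is preserved and the final load is below $48h$. If $N$ is the number of carrier steps, then together they decrease $\Phi$ by at least $N$.*

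*Proof.* The transfer consists of stages.

*Stage 0.* The carrier makes $L$ steps and leaves $a=0$ each time. We claim that it follows the path $p_0,\dots,p_L$ and finds the excesses on it unchanged.

Let $\hat r$ and $\hat M$ be the residual and the largest gap before the first step. Since $z_{p_1}>6h$, we have $\hat M<Y+6h+\sigma$. After the first step the load exceeds $Y+6h$. By (13), all gaps selected before the next carrier step are then at least $\hat M+1$.

During this period every $w\ne p_1$ satisfies

$$r_w=\hat r_w\qquad\text{or}\qquad H_{p_0}\le r_w<\hat r_w. \tag{16}$$

This is true after the first step. If rule 4 is then applied to $(u,v)$, we have $r_v\le r_u-\hat M-1\le\hat r_v-1$. So $r_v\ge H_{p_0}$, and the unit transfer preserves (16). There are finitely many such steps, since each decreases $\Phi$ by at least $2$.

By (15) and (16), the vertices $p_2,\dots,p_L$ are unchanged, and no changed vertex can replace one of them as a successor. A vertex $p_i$ which has been left with residual $H_{p_i}$ cannot do so either. After the second carrier step the load exceeds $24h$, so by (14) no other step intervenes. This proves the claim. The stage ends with a load $Y_1\ge6hL$.

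*Stage $j\ge1$.* It starts with a load $Y_j\ge2^{j-1}Y_1\ge2^{j-1}48h$. Since $Y_j\le R$, we have $j\le\sigma$. Put

$$\pi_j=5h-jh/\sigma\ge4h.$$

Call a carrier step *poor* if the excess $z$ which it finds at the successor satisfies $2z<\pi_j$, and *rich* otherwise.

First simulate the following trial. Leave $a=z+1$ at poor steps and $a=z$ at rich steps. Whenever the new carrier $v$ is a pit, raise it by $\rho(v)$. Stop when the load falls below $48h$, or after $N_j=\lceil3Y_j\rceil$ steps. By (14) all steps of the trial are carrier steps. One step loses at most $24h+1$ of the load, so (C) is preserved. If the load falls below $48h$, carry out the trial and end the long transfer.

Suppose that the load does not fall below $48h$. Let $\rho_i\ge0$ be the raise made at step $i$ of the trial, and let $\zeta_i$ be the residual found at the successor before this step. Then

$$\#\{\text{poor steps}\}+\sum_i\rho_i\le Y_j, \tag{17}$$

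and (12) gives $\zeta_{i+1}\le\zeta_i+\rho_i-1$.

Call step $i$ *free* if $\zeta_l\le\zeta_i$ for all later steps $l$ of the trial. If $i$ is not free, it is the left end of an interval of indices whose length is smaller than the sum of the $\rho_l$ over it. Selecting such intervals from left to right, we cover all steps which are not free by disjoint intervals. So there are at most $\sum\rho_i$ such steps. By (17), at least $2Y_j$ steps are both rich and free.

Now carry out the trial, but leave $a=z-1$ at these steps. This is allowed, since $z\ge2h$ there. The vertex left at a free step $i$ keeps a residual at least equal to its level, which exceeds $\zeta_i$ by (12). So it is not a successor at any later step of the stage, either in the trial or in the modified run. By induction, the two runs have the same path, find the same excesses and make the same raises. The load is never smaller than in the trial, and at the end it is $Y_{j+1}\ge2Y_j$. We pass to stage $j+1$. As $j\le\sigma$, the process ends.

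*The decrease of $\Phi$.* Let $\Phi^*=\Phi-Y^2$, where $Y$ is the current load. A carrier step which finds $z$ and leaves $a$ changes $\Phi^*$ by $a^2-z^2$, and it increases $Y$ by at most $z-a$. For $\pi>0$ it therefore increases $\Phi^*+\pi Y$ by at most

$$(a-z)(a+z-\pi).$$

In stage $0$, with $\pi_0=5h$, this is negative. In stage $j\ge1$, with $\pi=\pi_j$, it is at most $1$. Replacing $\pi_{j-1}$ by $\pi_j$ at the start of stage $j$ decreases $\Phi^*+\pi Y$ by $Y_jh/\sigma$.

Put $Z=\sum_{j\ge1}Y_j$. The stages $j\ge1$ have at most $4Z$ steps, so $N\le L+4Z\le5Z$. The initial and final loads are below $48h$. Hence the total change of $\Phi$ in the carrier steps is at most

$$(48h)^2+5h\cdot48h+4Z-\frac h\sigma Z=2544h^2+4Z-\frac h\sigma Z.$$

The number $hZ/(2\sigma)$ is at least $3000h^2$, because $Z\ge6hL$. It is also at least $9Z$. So the change is at most $-5Z\le-N$. $\square$

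We can now prove the main result.

**Theorem 2.** *Let $A$ be the incidence matrix of a connected simple graph with $n\ge2$ vertices, diameter $D$ and doubling constant $\gamma$. For every $b\in R^n$, rules 1 - 7 define parameters $\beta_k\in(0,2)$ for which the iterations (3) - (5), with the smallest index taken in (4), satisfy*

$$\|r^k-r^*\|\le3n^{3/2}q^k\|b-r^*\|,\qquad q=\exp\left(-\frac1{C_0\gamma^{36}\,nD\ln^9(2D)}\right).$$

*Here $C_0$ is an absolute constant. The sequence $x^k$ converges to a solution $x^\infty$ of (2), and $\|x^k-x^\infty\|\le Cq^k$ with $C$ depending on $A$ and $b$.*

*Proof.* We estimate the length of one cycle. Consider any finite initial part of it which does not end inside a long transfer. By Lemma 1, the total raise of the levels is $W\le8nR$. The total lowering is then at most $W+nR\le9nR$.

Let $\Psi=\Phi-12h^2$ when there is a carrier, and $\Psi=\Phi$ otherwise. Then $\Psi\ge0$, and initially $\Psi=0$. The operations change $\Psi$ as follows.

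- Operation (11) keeps all excesses in $[0,10h]$. So all its applications together increase $\Psi$ by at most $20h\cdot9nR$.
- In rules 1 and 4 we have $z_u\ge z_v+2$, so $\Psi$ decreases by at least $2$. In rule 2 it decreases by $20h-1$.
- In rule 3 we have $z_u=10h$ and $t<2h+2$. The change is $4ht-12h^2\le-1$.
- In rule 5 with $\rho=0$ we have $z_v\le6h$, and $\Phi$ decreases by $2(Y-a)(a-z_v)$. If the carrier disappears, this is at least $16h^2$. If it remains, then $a>8h$ and the decrease is at least $8h^2$. In both cases $\Psi$ decreases by at least $1$.
- In rule 5 at a pit, $\Phi$ increases by at most $100h^2$, and so $\Psi$ by at most $112h^2$. The level is raised by at least $1$, so there are at most $W$ such steps.
- Rule 6 does not change $\Psi$.
- The carrier steps of a long transfer decrease $\Psi$ by at least their number.

It follows that the number $N'$ of steps other than those of rule 6 satisfies

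$$N'\le180hnR+(112h^2+1)W=O(h^3nD).$$

A step of rule 6 changes only $r_{p_0}$ and $r_{p_1}$, and it leaves both at or above their levels. By (15), the rest of the path to the first receptive vertex is unchanged, so this path becomes shorter by one. Hence fewer than $L$ steps of rule 6 can occur in succession. The cycle is therefore finite, and its length is at most a number

$$K=O(\sigma h^3nD),$$

with an absolute constant.

In the original units, each cycle multiplies $M$ by less than $1-1/(12h+3)$. After $k$ steps, at least $k/K-1$ cycles are complete. The initial largest gap is at most $\sqrt2\|b-r^*\|$, and $\|r^k-r^*\|$ does not increase. So (7) gives

$$\|r^k-r^*\|\le3\sqrt n\,D\exp\left(-\frac{k}{(12h+3)K}\right)\|b-r^*\|.$$

Since $D\le n$ and $(12h+3)K=O(\gamma^{36}\sigma^9nD)$, the first assertion follows.

Finally, $\|x^{k+1}-x^k\|=t_k\le\sqrt2\|r^k-r^*\|$. Thus $x^k$ converges at the rate $q$. Its limit has the residual $r^*$, so it solves (2). $\square$

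**Remark 1.** For a path, $A^tA$ is the tridiagonal matrix with rows $(-1,2,-1)$, and (3) - (5) is Southwell's relaxation for it. Every right-hand side has the form $A^tb$, so Theorem 2 applies to all of them. For a general graph, the same recursion governs the error of the greedy Kaczmarz method for a consistent system $A^ty=c$. Theorem 2 covers that method as well.

**Remark 2.** The rules do not use the solution, but they keep the vector $H$ and simulate future steps. Their arithmetic cost is not included in the estimate. The constants are large, so the result concerns the order of the number of iterations and is not a practical prescription. We have not decided whether the dependence on $\gamma$ can be removed, or whether a constant parameter close to $2$ can give the same order.

As an example, take the grid $\{1,\dots,m\}^d$ with $m\ge2$ and fixed $d$, where $A$ is the discrete divergence. A ball of radius $s$ has order $\min\{1+s,m\}^d$ vertices, so $\gamma$ is bounded in terms of $d$. Table 1 gives the number of iterations needed to halve $\|r-r^*\|$ for the worst $b$. The entries follow from (7) and Theorems 1 and 2, with constants depending only on $d$.

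| Parameters | Number of iterations |
|---|---|
| $\beta_k=1$ | $\Theta(m^{d+2})$ |
| any $0<\beta_k\le\beta<2$ | $\Omega((2-\beta)m^{d+2})$ |
| any $\beta_k\in(0,2)$ | $\Omega(m^{d+1})$ |
| rules 1 - 7 | $O(m^{d+1}\ln^{10}m)$ |

Table 1

## References

[1] Boyd, S., Ghosh, A., Prabhakar, B., Shah, D.: Randomized gossip algorithms, IEEE Trans. Inform. Theory 52(2006), 2508-2530.

[2] Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, Numer. Algorithms 92(2023), 639-664.

[3] Goldberg, A.V., Tarjan, R.E.: A new approach to the maximum-flow problem, J. ACM 35(1988), 921-940.

[4] Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437(2012), 1596-1610.

[5] Herceg, D., Krejić, N.: On a nonstationary modification of an iterative method, Institute of Mathematics, University of Novi Sad, received 1992.

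[6] Itai, A., Konheim, A.G., Rodeh, M.: A sparse table implementation of priority queues, Lecture Notes in Comput. Sci. 115(1981), 417-431.

[7] Łochowski, R.: Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift - their characteristics and applications, Stochastic Process. Appl. 121(2011), 378-393.

[8] Lu, H., Freund, R.M., Mirrokni, V.: Accelerating greedy coordinate descent methods, Proc. 35th International Conference on Machine Learning, 2018.

[9] Muthukrishnan, S., Ghosh, B., Schultz, M.H.: First- and second-order diffusive methods for rapid, coarse, distributed load balancing, Theory Comput. Syst. 31(1998), 331-354.

[10] Pospelov, V.V.: The method of optimal descent along a basis for solving degenerate systems of linear algebraic equations (in Russian), Zh. Vychisl. Mat. Mat. Fiz. 31,7(1991), 962-969.

[11] Young, D.: Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76(1954), 92-111.
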